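# A Representation Theorem for Matroids on Convex Geometries and Ample Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faigle and Fujishige asked whether the rank function of every matroid on a convex geometry extends to a classical matroid. We show that it need not, and we determine exactly when a linear extension is guaranteed. The setting is an ample family that contains the empty set and the ground set. Convex geometries, antimatroids and maximal chord separated collections are examples. All locally defined matroid rank functions on such a family extend to binary matroids if and only if the family has dimension at most three and chordal links. In that case they are representable over every field, and each is realized by exactly $q^\alpha(q-1)^\beta$ points of the Grassmannian over $\mathbb F_q$. Without chordality, some rank function has no submodular extension at all. This settles the extension problem in dimension at most three. In arbitrary dimension, we construct classical extensions on convex geometries whose upper links are block complexes.

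## 1 Introduction

Faigle and Fujishige [8] studied the greedy algorithm for weight functions whose level sets lie in a given family $\mathcal H$. The systems on which it succeeds are their *$\mathcal H$-matroids*, which include integral polymatroids [6] and the strict matroids on convex geometries of [10] (see also Sano [19]). If $\mathcal H$ is closed under unions and intersections, their Dilworth completion yields a classical matroid with the same rank on every member of $\mathcal H$. They asked whether such an embedding exists when $\mathcal H$ is a convex geometry.

A related question arises in geometry: for which families of subsets can the ranks of a vector configuration be prescribed at will, subject only to submodularity? One chain leads to Schubert cells, and the cyclic intervals lead to positroid strata [15, 18]. The closest precedent for our work concerns three chains. Eriksson and Linusson [7] deduced from work of Shapiro, Shapiro and Vainshtein [21] that every combinatorially admissible rank table of three flags is realizable. Billey and Vakil [2] showed that this fails for four flags. Harremoës [13] gave a related result on entropy functions on three-dimensional distributive lattices.

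We treat both questions for *ample* (or *lopsided*) families [1, 16] that contain the empty set and the ground set. This class is closed under duality and contains all convex geometries. On it, matroid rank functions are described by local conditions on edges and squares.

Our main result, Theorem 4.1, says that all these functions extend to binary matroids if and only if the family has dimension at most three and all its links are chordal. The same condition characterizes the families on which all integral polymatroid functions are linearly representable, and representations then exist over every field. Chordality is necessary even for an extension to an arbitrary matroid (Theorem 3.1). So the question of [8] has a negative answer, and in dimension at most three chordality is the exact criterion. Chordal graphs play a similar role in the completion of positive definite matrices [12].

The proof also counts representations. Every family satisfying the condition cuts the Grassmannian into strata with $q^\alpha(q-1)^\beta$ points, as Deodhar's decomposition does [3, 22]. We show in Section 5 that all maximal chord separated collections satisfy it. In particular, every matroid agrees on any given weakly separated collection with a matroid representable over any given field.

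In Section 6 we extend the Dilworth completion to convex geometries of arbitrary dimension whose upper links are block complexes. For the remaining chordal convex geometries of dimension at least four, we do not decide when all $\mathcal H$-matroids have classical, possibly non-linear, extensions. Chordality alone is not sufficient there.

## 2 Ample Families

The ground set $E$ is finite. We write $X+e$ and $X-e$ for adding and removing an element, and $[X,Y]=\{Z\mid X\subseteq Z\subseteq Y\}$.

### 2.1 Cubes and Links

For a family $\mathcal A$ of subsets of $E$ and $S\subseteq E$, put

$$\mathcal A_S=\{C\subseteq E\setminus S\mid [C,C\cup S]\subseteq\mathcal A\}.$$

For $C\in\mathcal A_S$, the interval $[C,C\cup S]$ is a *cube* of dimension $|S|$. Cubes of dimension one and two are *edges* and *squares*. The *dimension* of $\mathcal A$ is the largest dimension of a cube.

A family is *isometric* if any two members $A,B$ are joined within it by a path of $|A\triangle B|$ edges, called a *geodesic*. If $A\subseteq B$, such a path is increasing. We call $\mathcal A$ *ample* if

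(A) $\mathcal A_S$ is isometric for every $S\subseteq E$, including $S=\emptyset$.

Ampleness passes to $\mathcal A_S$, to $\mathcal A\cap[X,Y]$, and to the *dual* $\mathcal A^*=\{E\setminus A\mid A\in\mathcal A\}$.

A set $S$ is *shattered* if each of its subsets has the form $A\cap S$ with $A\in\mathcal A$. Every family shatters at least $|\mathcal A|$ sets, with equality exactly when it is ample. In an ample family, $\mathcal A_S\ne\emptyset$ for every shattered $S$ [1, 16].

A *convex geometry* [5] is an intersection-closed family containing $\emptyset$ and $E$ in which every member other than $E$ has a one-element extension. Its members are called *closed*. Convex geometries and their duals, the antimatroids, are ample [1].

The *upper* and *lower links* of $C\in\mathcal A$ are the simplicial complexes

$$\Delta_C=\{S\mid C\in\mathcal A_S\},\qquad \nabla_C=\{S\subseteq C\mid C\setminus S\in\mathcal A_S\}.$$

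Duality exchanges them. In a convex geometry all lower links are simplices.

**Lemma 2.1** *Let $\mathcal A$ be non-empty and ample.*

(a) $\sum_S(-1)^{|S|}|\mathcal A_S|=1$.

(b) *If $C\subset D$ are members of $\mathcal A$, the vertices of $\Delta_C$ lying in $D$ induce a connected graph.*

*Proof.* (a) Denote the sum by $\chi(\mathcal A)$. The claim is clear if $|\mathcal A|=1$. Otherwise choose $x$ in some but not all members. The families $\mathcal A^0=\mathcal A\cap[\emptyset,E-x]$, $\mathcal A^1=\mathcal A\cap[\{x\},E]$ and $\mathcal A_x$ are non-empty, ample and smaller than $\mathcal A$. By induction, $\chi(\mathcal A)=\chi(\mathcal A^0)+\chi(\mathcal A^1)-\chi(\mathcal A_x)=1$.

(b) Use induction on $|D\setminus C|$. Let $a,b\in D$ be distinct vertices of $\Delta_C$. A geodesic from $C+b$ to $D$ adds $a$ to some $B\in\mathcal A_a$ with $C+b\subseteq B\subseteq D-a$. A geodesic in $\mathcal A_a$ from $C$ to $B$ starts by adding a neighbor $c\in B$ of $a$ in $\Delta_C$. By induction, $c$ is connected to $b$ inside $B$. ⋄

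### 2.2 Chordality

A *hole* of a simplicial complex is a set $Q$ of at least three vertices such that the non-empty faces inside $Q$ are exactly the vertices and edges of a cycle through $Q$. We call an ample family *chordal* if

(CH) no upper or lower link has a hole.

**Lemma 2.2** *Every link of a chordal family is the clique complex of a chordal graph.*

*Proof.* By duality, it suffices to consider $\Delta_C$. An induced cycle of length at least four is a hole. If $S$ is a minimal non-face with $|S|\ge3$, every three-element set $Q\subseteq S$ is a hole of $\Delta_{C\cup(S\setminus Q)}$. ⋄

The vertices of a chordal graph can be ordered so that the earlier neighbors of each vertex form a clique [4]. In such an order, exactly one vertex of each component has no earlier neighbor. Adding the vertices one at a time shows that, for a chordal graph with $c$ components,

$$\sum_{S\text{ a clique}}(-1)^{|S|}=1-c, \tag{1}$$

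where the empty clique is included.

### 2.3 Rank Functions

From now on, $\mathcal H$ is an ample family with $\emptyset,E\in\mathcal H$. An *$\mathcal H$-polymatroid* is a function $r:\mathcal H\to\mathbb Z$ with $r(\emptyset)=0$ such that

(R1) $r(C)\le r(C+a)$ on every edge;

(R2) $r(C)+r(C+a+b)\le r(C+a)+r(C+b)$ on every square.

We call $r$ *matroidal* if, in addition, $r(C+a)\le r(C)+1$ on every edge. Following a geodesic in $\mathcal H_e$, we obtain from (R2) alone

$$r(B+e)-r(B)\le r(A+e)-r(A)\qquad(A,B\in\mathcal H_e,\ A\subseteq B). \tag{2}$$

The rank function of every $\mathcal H$-matroid is matroidal on $\mathcal H$ [8, Lemma 2.1]. On a convex geometry, conversely, every matroidal function is the rank function of an $\mathcal H$-matroid. This is [8, Theorem 5.1], whose submodularity hypothesis is (2) in this case.

We also need Edmonds' greedy inequality [6, 9]. Let $g$ be submodular on a union- and intersection-closed family, with $g(\emptyset)=0$. Take an increasing path from $\emptyset$ to $E$ in the family, and let $b(e)$ be the increment of $g$ when $e$ is added. Then every member $X$ satisfies

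$$b(X)=\sum_{e\in X}b(e)\le g(X). \tag{3}$$

## 3 Holes as Obstructions

**Theorem 3.1** *If $\mathcal H$ is not chordal, some matroidal function on $\mathcal H$ has no submodular extension to $2^E$.*

*Proof.* The map $r\mapsto r^*$ with $r^*(X)=|X|-r(E)+r(E\setminus X)$ exchanges the matroidal functions on $\mathcal H$ and $\mathcal H^*$. It also preserves the existence of a submodular extension. So we may assume that an upper link $\Delta_C$ has a hole $Q$.

List $Q$ in cyclic order as $a=p_1,p_2,\dots,p_m=z$. Put $I=Q\setminus\{a,z\}$, $k=|C|+2$, and

$$u(X)=\min\{k,\ |X\setminus I|+\min\{1,|X\cap I|\}\}.$$

This is the rank function of a uniform matroid in which one element $p$ has been replaced by the parallel class $I$. For $x\in\{a,z\}$, let $h_x$ be the indicator function of the family

$$\{(C\cup I')+x\mid \emptyset\ne I'\subseteq I\}.$$

Then $u-h_x$ is also a matroid rank function. It results from removing the single basis $C+p+x$ of the uniform matroid.

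Define $r=u-h_a-h_z$ on $\mathcal H$. On each edge, $r$ agrees with $u-h_a$ or with $u-h_z$. The same holds on each square, unless the square is $[B,B+a+z]$ with $B=C\cup I'$ and $\emptyset\ne I'\subseteq I$. No such square lies in $\mathcal H$. Indeed, the first step of a geodesic from $C$ to $B$ in $\mathcal H_{\{a,z\}}$ would give a three-element face of $\Delta_C$ inside $Q$. Hence $r$ is matroidal.

Suppose $g$ is a submodular extension of $r$. For $1\le i<m$, we have

$$g(C+p_i)=g(C+p_i+p_{i+1})=k-1.$$

Adding $p_2,\dots,p_m$ successively to $C+p_1$ therefore gives $g(C\cup Q)\le k-1$. Now apply (3) to an increasing path in $\mathcal H$ through $C+a+z$. Its increments are non-negative, so

$$g(C\cup Q)\ge b(C\cup Q)\ge b(C+a+z)=r(C+a+z)=k,$$

a contradiction. ⋄

**Example 3.1** *Let $E$ consist of the vertices $a,p,z$ of a triangle and an interior point. Its convex geometry $\mathcal H$ contains all subsets except $\{a,p,z\}$. Put $r(X)=\min\{2,|X|\}$, except that $r(\{a,p\})=r(\{p,z\})=1$. This is the rank function of an $\mathcal H$-matroid. It has no classical extension, because parallelism in a matroid is transitive. Thus the embedding asked for in [8] can fail on four elements.*

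## 4 Linear Representation

An $\mathcal H$-polymatroid $r$ is *representable* over a field $K$ if there are subspaces $U_e$ of a $K$-vector space with $r(H)=\dim\sum_{e\in H}U_e$ for all $H\in\mathcal H$.

**Theorem 4.1** *For an ample family $\mathcal H$ with $\emptyset,E\in\mathcal H$, the following are equivalent.*

(a) *$\mathcal H$ is chordal and has dimension at most three.*

(b) *Every matroidal function on $\mathcal H$ extends to the rank function of a binary matroid on $E$.*

(c) *For every field $K$, every matroidal function on $\mathcal H$ extends to the rank function of a $K$-representable matroid on $E$.*

(d) *Every $\mathcal H$-polymatroid is representable over every field.*

(e) *Every $\mathcal H$-polymatroid is representable over some field.*

We first use the upper links to assign a subspace to every member of $\mathcal H$. We then use the lower links to find generators for these subspaces.

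### 4.1 Subspace Systems

A *subspace system* on a family containing $\emptyset$ assigns to each member $H$ a subspace $V(H)$ of a fixed vector space. We require $V(\emptyset)=0$, inclusion along edges, and

(V) $V(C+a+b)=V(C+a)+V(C+b)$ on every square.

It is a system *for $r$* if $\dim V(H)=r(H)$ for all $H$.

**Lemma 4.1** *Let $\mathcal H$ be chordal of dimension at most three, and let $r$ be an $\mathcal H$-polymatroid with $r(E)=k$. For every field $K$, there is a subspace system for $r$ in $K^k$. If $r$ is matroidal and $K=\mathbb F_q$, the number of these systems is $|GL_k(\mathbb F_q)|\,q^{\alpha'}(q-1)^{\beta'}$, with integers $\alpha',\beta'$ independent of $q$.*

*Proof.* We construct the quotient spaces. Put $d(C)=k-r(C)$ and $W_C=K^{d(C)}$. A *diagram* consists of linear surjections $W_C\to W_{C+a}$, one for each edge, such that every square commutes and

$$\ker(W_C\to W_{C+a+b})=\ker(W_C\to W_{C+a})+\ker(W_C\to W_{C+b}). \tag{4}$$

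Equivalently, $W_C\to W_{C+a}$ maps $\ker(W_C\to W_{C+b})$ onto $\ker(W_{C+a}\to W_{C+a+b})$.

In a diagram, all increasing paths from $C$ to $D$ induce the same map. To see this, use induction on $|D\setminus C|$. Two paths whose first steps are adjacent in $\Delta_C$ can both be rerouted through the corresponding square, and Lemma 2.1(b) gives the general case. Hence $V(H)=\ker(W_\emptyset\to W_H)$ is a subspace system for $r$.

*Construction.* We choose the maps leaving $W_C$ in order of decreasing $|C|$. For $C\neq E$, the graph of $\Delta_C$ is connected, chordal, and has no clique of size four. Order its vertices as in Section 2.2. For the first vertex, choose any surjection.

A later vertex $a$ has earlier neighbors $s,t$, where we put $t=s$ if there is only one. The set $\{a,s,t\}$ is a face of $\Delta_C$. Write $W=W_C$, $W_a=W_{C+a}$, $W_{as}=W_{C+a+s}$, and so on. For $i\in\{s,t\}$, put

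$$L_i=\ker(W\to W_i),\qquad L_i'=\ker(W_a\to W_{ai}),\qquad N=L_s'\cap L_t'.$$

We need a linear map $\pi:W\to W_a$ such that, for $i\in\{s,t\}$,

(i) the composites $W\to W_a\to W_{ai}$ and $W\to W_i\to W_{ai}$ agree;

(ii) $\pi(L_i)=L_i'$.

Such a map is automatically surjective.

Condition (i) prescribes the images of $\pi(w)$ in $W_{as}$ and $W_{at}$. These agree in $W_{ast}$, because the squares already constructed commute. Since $\ker(W_a\to W_{ast})=L_s'+L_t'$, they have a common preimage in $W_a$. So the solutions of (i) form a coset of $\operatorname{Hom}(W,N)$.

Every solution of (i) satisfies $\pi(L_s)\subseteq L_s'$. If $s\neq t$, applying (4) at $C$ and at $C+t$ shows that $L_s$ is mapped onto $\ker(W_{at}\to W_{ast})$. By (4) at $C+a$, the space $L_s'$ has the same image. Consequently

$$\pi(L_s)+N=L_s'.$$

This also holds if $s=t$, when $N=L'_s$, and it holds with $s$ and $t$ exchanged.

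The space $J_i=L_i\cap\pi^{-1}(N)$ does not depend on the solution $\pi$ of (i). By (R2),

$$\dim J_i=\dim L_i-\dim L_i'+\dim N\ \ge\ \dim N.$$

Condition (ii) now says that $\pi(J_s)=\pi(J_t)=N$. The restriction of $\pi$ to $J_s+J_t$ can be any linear map into $N$. Choose subspaces of dimension $\dim N$ in $J_s$ and in $J_t$. Over any field, two subspaces of equal dimension have a common complement. A map from $J_s+J_t$ onto $N$ whose kernel is such a complement satisfies (ii). This completes the construction.

*Counting.* Let $r$ be matroidal and $K=\mathbb F_q$, and put $d=d(C)$. For the first vertex $a$ of $\Delta_C$, the number of choices is $|GL_d(\mathbb F_q)|$ if $d(C+a)=d$. Otherwise it is $|GL_d(\mathbb F_q)|/(q^{d-1}(q-1))$.

For a later vertex, $\dim N\in\{0,1\}$ is determined by $r$, in view of (4). If $N=0$, there is one choice. If $\dim N=1$, then $L_s,L_t$ are lines, and $\pi$ is given by a linear functional on $W$ that vanishes on neither. There are $q^{d-j}(q-1)^j$ choices, where

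$$j=\dim(L_s+L_t)=r(C\cup\{s,t\})-r(C).$$

The number of diagrams is therefore $\prod_{C\in\mathcal H}|GL_{d(C)}(\mathbb F_q)|$ times fixed integer powers of $q$ and $q-1$. Each subspace system arises from exactly $\prod_{C\ne\emptyset}|GL_{d(C)}(\mathbb F_q)|$ diagrams, one for each choice of isomorphisms $K^k/V(C)\to W_C$. The formula follows. ⋄

### 4.2 A Tree on the Minimal Members

The next lemma is an analogue of the clique tree of a chordal graph.

**Lemma 4.2** *Let $\mathcal B$ be a non-empty ample family whose lower links are clique complexes of chordal graphs. There is a tree $T$ whose nodes are the minimal members of $\mathcal B$, with the following properties.*

(T1) *Each edge $\varepsilon$ has a label $G_\varepsilon\in\mathcal B$ that contains both of its end nodes.*

(T2) *For every $X\subseteq E$, the nodes contained in $X$ and the edges with labels contained in $X$ form a connected, possibly empty, subgraph $T[X]$.*

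*Proof.* Let $c(G)$ be the number of components of $\nabla_G$. Thus $c(G)=0$ exactly when $G$ is minimal. If $c(G)\ge2$, choose a vertex $a_i$ in each component and a minimal member $P_i\subseteq G-a_i$. Join $P_1$ to each other $P_i$ by an edge labelled $G$. This defines a multigraph $T$ satisfying (T1).

We show by induction that $T[G]$ is connected for $G\in\mathcal B$. Every member properly contained in $G$ lies in $G-a$ for some vertex $a$ of $\nabla_G$. Each $T[G-a]$ is connected. If $a,b$ are adjacent in $\nabla_G$, then $T[G-a]$ and $T[G-b]$ share the non-empty graph $T[G-a-b]$. The edges labelled $G$ join the different components of $\nabla_G$. So $T[G]$ is connected.

Since $\mathcal B\cap[\emptyset,X]$ is isometric, (T2) follows for every $X$. In particular, $T$ is connected. Finally, group the cubes of $\mathcal B$ by their top sets. By (1) and Lemma 2.1(a), the number of nodes minus the number of edges is

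$$\sum_{G\in\mathcal B}(1-c(G))=1.$$

Hence $T$ is a tree. ⋄

### 4.3 Generators

**Lemma 4.3** *Let $\mathcal A$ be an ample family containing $\emptyset$ whose lower links are clique complexes of chordal graphs. For every subspace system $V$ on $\mathcal A$, there are subspaces $U_e$ with $V(A)=\sum_{e\in A}U_e$ for all $A\in\mathcal A$.*

*Proof.* We use induction on $|\mathcal A|$. For an element $x$ that occurs in some member, put

$$U_x=\bigcap\{V(A)\mid x\in A\in\mathcal A\}.$$

It suffices to prove $V(B+x)=V(B)+U_x$ for all $B\in\mathcal A_x$. The assertion then follows along an increasing path from $\emptyset$ to $A$.

Fix $x$. By induction, the restriction of $V$ to $\mathcal A\cap[\emptyset,E-x]$ is generated by subspaces $U_y'$. The lower link of $B$ in $\mathcal A_x$ is the link of the vertex $x$ in the lower link of $B+x$ in $\mathcal A$. It is therefore the clique complex of a chordal graph. Let $T$ be the tree of Lemma 4.2 for $\mathcal A_x$, with its edges oriented arbitrarily.

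Every member containing $x$ contains $P+x$ for some node $P$, so $U_x=\bigcap_PV(P+x)$. Applying (V) along a geodesic in $\mathcal A_x$ gives

$$V(B+x)=V(B)+V(P+x)\qquad(P,B\in\mathcal A_x,\ P\subseteq B). \tag{5}$$

We claim that the difference map

$$\delta:\bigoplus_PV(P)\longrightarrow\bigoplus_{\varepsilon}V(G_\varepsilon),\qquad (w_P)_P\longmapsto(w_P-w_{P'})_{\varepsilon=PP'}$$

is onto. Its target is spanned by vectors with a single non-zero entry $u\in U_y'$, at an edge $\varepsilon$ with $y\in G_\varepsilon$. The connected graph $T[E-y]$ does not contain $\varepsilon$. So all nodes on one side of $\varepsilon$ contain $y$. Assigning $\pm u$ to these nodes and $0$ to the others gives a preimage, and the claim follows.

Call a family of vectors $w_P\in V(P+x)$ *coherent* if $w_P-w_{P'}\in V(G_\varepsilon)$ for every edge $\varepsilon=PP'$. By (5), any vector at any one node extends along $T$ to a coherent family. Subtracting a $\delta$-preimage of its differences makes a coherent family constant. Hence every coherent family admits a vector $v$ with

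$$v\in U_x\quad\text{and}\quad v\equiv w_P \pmod{V(P)}\ \text{ for all nodes }P. \tag{6}$$

Thus $V(P+x)=V(P)+U_x$ for every node $P$, and (5) completes the proof. ⋄

**Lemma 4.4** *Let $\mathcal H$ be chordal, $r$ matroidal, and $V$ a subspace system for $r$ over $K$. There are vectors $v_e$ $(e\in E)$ such that $\{v_e\mid e\in H\}$ spans $V(H)$ for every $H\in\mathcal H$. If $K=\mathbb F_q$, the number of such families is $q^{\alpha''}(q-1)^{\beta''}$, with exponents depending only on $\mathcal H$ and $r$.*

*Proof.* Use the notation of the preceding proof with $\mathcal A=\mathcal H$. By (5), a family of vectors has the required property exactly when, for each $x$,

$$v_x\in U_x\quad\text{and}\quad V(P+x)=V(P)+Kv_x\ \text{ for all nodes }P.$$

So each $x$ can be treated separately.

Call a node or edge label $B$ *rising* if $r(B+x)>r(B)$. By (5), a rising edge has rising ends, and it identifies their one-dimensional quotients $V(P+x)/V(P)$. At any other edge, coherence imposes no condition. Let $c_x$ be the number of components of the forest of rising nodes and edges. By (6), the image of

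$$U_x\longrightarrow\bigoplus_PV(P+x)/V(P)$$

has one free coordinate for each of these components. A vector of $U_x$ can serve as $v_x$ exactly when all $c_x$ coordinates are non-zero. This is possible over every field.

The kernel of this map is $\bigcap_PV(P)\cong\ker\delta$. Since $\delta$ is onto, its dimension is $a_x=\sum_Pr(P)-\sum_\varepsilon r(G_\varepsilon)$. Over $\mathbb F_q$ there are thus $q^{a_x}(q-1)^{c_x}$ choices for $v_x$. ⋄

### 4.4 Proof of Theorem 4.1

Lemmas 4.1, 4.3 and 4.4 show that (a) implies (c) and (d). Clearly, (c) implies (b) and (d) implies (e).

If $\mathcal H$ is not chordal, both (b) and (e) fail by Theorem 3.1. It remains to consider a family containing a cube $[B,B\cup S]$ with $S=\{1,2,3,4\}$. For any integral polymatroid $v$ on $2^S$, the function $r(H)=v(H\cap S)$ is an $\mathcal H$-polymatroid. Since $r(B)=0$, every representation of $r$ restricts to a representation of $v$.

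Taking for $v$ the non-binary matroid $U_{2,4}$ refutes (b). To refute (e), take the Vámos polymatroid. It has value $2$ on singletons, $3$ on all pairs except $\{3,4\}$, and $4$ on the remaining non-empty sets. It violates Ingleton's inequality [14]

$$v(1)+v(2)+v(34)+v(123)+v(124)\le v(12)+v(13)+v(14)+v(23)+v(24),$$

which holds for subspaces over every field. ⋄

Together with Theorem 3.1, this decides the embedding problem in low dimension.

**Corollary 4.1** *Let $\mathcal H$ be a convex geometry of dimension at most three. The rank function of every $\mathcal H$-matroid agrees on $\mathcal H$ with that of a classical matroid if and only if $\mathcal H$ is chordal.* ⋄

**Remark.** *The ideals of a disjoint union of three chains satisfy Theorem 4.1(a). After passing to annihilators, this case gives the three-flag theorem of [7, 21].*

## 5 Strata of the Grassmannian

### 5.1 Counting Representations

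A $k$-dimensional subspace of $K^E$ determines a matroid on $E$, namely the column matroid of any matrix with that row space. Restricting its rank function to $\mathcal H$ partitions the Grassmannian into strata.

**Theorem 5.1** *Let $\mathcal H$ be chordal of dimension at most three, and let $r$ be matroidal with $r(E)=k$. There are integers $\alpha,\beta\ge0$ such that, for every prime power $q$, exactly*

$$q^\alpha(q-1)^\beta$$

*subspaces of dimension $k$ in $\mathbb F_q^E$ have rank function $r$ on $\mathcal H$.*

*Proof.* A $k\times E$ matrix realizing $r$ amounts to a subspace system in $\mathbb F_q^k$ together with vectors as in Lemma 4.4. Multiply the counts of Lemmas 4.1 and 4.4. Then divide by $|GL_k(\mathbb F_q)|$, the number of matrices with a given row space. The result is $q^\alpha(q-1)^\beta$ with integer exponents independent of $q$. Its value at $q=3$ is an integer, so both exponents are non-negative. ⋄

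### 5.2 Separated Collections

Place $E=\{1,\dots,n\}$ on a circle. A collection of subsets is *chord separated* if, for any two members $X,Y$, no chord with both ends in $X\setminus Y$ crosses a chord with both ends in $Y\setminus X$. Weakly separated collections, and hence the clusters of Plücker coordinates in [20], have this property. Galashin [11, Theorem 1.2] proved that every inclusion-maximal chord separated collection has $\sum_{i=0}^3\binom ni$ members.

**Theorem 5.2** *Every maximal chord separated collection $\mathcal H$ contains $\emptyset$ and $E$, and is ample, chordal and of dimension at most three.*

*Proof.* Maximality gives $\emptyset,E\in\mathcal H$. No four-element set is shattered. Galashin's count and the facts in Section 2.1 therefore show that $\mathcal H$ is ample of dimension at most three, and that $\mathcal H_S\ne\emptyset$ for every triple $S$.

Complementation preserves chord separation, so it suffices to exclude a hole $Q$ in an upper link $\Delta_C$. No two edges of $\Delta_C$ cross. Hence the edges of the hole are the sides of the convex polygon on $Q$. Choose a side $ab$, a third vertex $c\in Q$, and $B\in\mathcal H_{\{a,b,c\}}$.

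We claim that $C\subseteq B$. Suppose $x\in C\setminus B$. The cube at $B$ yields all subsets of $\{a,b,c\}$ as intersections with $\{a,b,c,x\}$. The sets $C+a$, $C+b$ and $C+c$ yield all pairs containing $x$. So both crossing pairs of these four points occur, contrary to chord separation.

A geodesic from $C$ to $B+c$ in $\mathcal H_{\{a,b\}}$ thus starts by adding some $x\in B+c$, and $\{a,b,x\}$ is a face of $\Delta_C$. Comparing $C+a+b$ with $B+c$ shows that $x$ lies on the same side of $ab$ as $c$. If $x\notin Q$, a side of the polygon other than $ab$ cuts off $x$, and this side is crossed by $xa$ or $xb$. So $x\in Q$, and the hole contains a three-element face, a contradiction. ⋄

**Corollary 5.1** *Let $\mathcal C$ be a chord separated collection.*

(a) *For every matroid on $E$ and every field $K$, some $K$-representable matroid has the same rank on every member of $\mathcal C$.*

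(b) *The number of $k$-dimensional subspaces of $\mathbb F_q^E$ with prescribed ranks on $\mathcal C$ is a polynomial in $q-1$ with non-negative integer coefficients.*

*Proof.* Extend $\mathcal C$ to a maximal collection $\mathcal H$. Part (a) follows from Theorems 5.2 and 4.1. The locus in (b) is a disjoint union of the strata counted in Theorem 5.1. ⋄

Every maximal collection contains all cyclic intervals. Its strata therefore refine the positroid strata.

## 6 The Dilworth Completion in Higher Dimension

In higher dimension, chordality does not guarantee a classical extension. The following example uses a familiar pair of matroids without an amalgam (*cf.* [17]).

**Example 6.1** *Split the ground set $S$ of $U_{3,6}$ into pairs $\ell_1,\ell_2,\ell_3$. Form one rank-three extension by a point $a$ on all three lines, and another by a point $b$ on $\ell_1$ and $\ell_2$ only. The family $\mathcal H=2^{S+a}\cup2^{S+b}\cup\{S+a+b\}$ is a chordal convex geometry. The two rank functions, together with $r(S+a+b)=3$, define an $\mathcal H$-matroid. A classical extension would make $a$ and $b$ parallel, although only $a$ lies on $\ell_3$.*

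### 6.1 Block Geometries

A *block complex* is a simplicial complex in which the vertex set of every cycle of its graph is a face. A *block geometry* is a convex geometry whose upper links are all block complexes. The ideals of a poset and the vertex sets of the subtrees of a tree are examples, and both classes have unbounded dimension.

We use the following observation. Let $\mathcal B$ be isometric and intersection-closed.

(G) If $B,B+a,B+b\in\mathcal B$ always implies $B+a+b\in\mathcal B$, then $\mathcal B$ is union-closed, and every function satisfying (R2) is submodular on $\mathcal B$.

For a proof, take increasing paths from $X\cap Y$ to $X$ and to $Y$. Fill in the grid between them one square at a time, and add up the inequalities (R2).

**Lemma 6.1** *Let $\mathcal H$ be a block geometry, $Y\in\mathcal H$ and $c\notin Y$. Then $\mathcal H_c\cap[\emptyset,Y]$ is union-closed.*

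*Proof.* This family is isometric and intersection-closed. Suppose it contains $B$, $B+a$ and $B+b$. Then $a$ and $b$ are neighbors of $c$ in $\Delta_B$. By Lemma 2.1(b), they are also joined by a path inside $Y$. So $a,b,c$ lie on a cycle and form a face. This gives $B+a+b\in\mathcal H_c$, and (G) applies. ⋄

**Lemma 6.2** *Let $\mathcal H$ be a block geometry, and let $f:\mathcal H\to\mathbb Z$ satisfy* (R2). *Then $f$ extends to an integral submodular function on a union- and intersection-closed family containing $\mathcal H$.*

*Proof.* If all upper links are simplices, (G) applies. Otherwise we extend $f$, preserving (R2), to a strictly larger block geometry on $E$. Repeating this step proves the lemma.

Choose a maximal $C\in\mathcal H$ for which $\Delta_C$ is not a simplex. Call a closed set *high* if it properly contains $C$. By (G), two high sets whose intersection differs from $C$ have a closed union, and they satisfy the submodular inequality for $f$.

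Let $\mathcal D$ consist of $C$ and all unions of one or more high sets. This family is union- and intersection-closed. Put $\mathcal H'=\mathcal H\cup\mathcal D$. Then $\mathcal H'\ne\mathcal H$, because $\Delta_C$ is not a simplex.

*The family $\mathcal H'$ is a block geometry.* Let $X\in\mathcal D$, $Y\in\mathcal H$ and $c\in C\setminus Y$. Extend $Y$ to a maximal closed set $Y'$ avoiding $c$. Then $Y'+c$ is closed, so $G\cap Y'\in\mathcal H_c$ for every closed $G\supseteq C$. Lemma 6.1 yields

$$X\cap Y'\in\mathcal H_c. \tag{7}$$

In particular, $X\cap Y$ is closed. It follows that $\mathcal H'$ is intersection-closed. Each $X\in\mathcal D$ other than $E$ has a one-element extension: take its union with the first set not contained in $X$ on an increasing path from $C$ to $E$ in $\mathcal H$. So $\mathcal H'$ is a convex geometry.

Taking $Y=X-c$ in (7) shows that $X\in\mathcal H$ whenever $X\in\mathcal D$, $c\in C$ and $X-c\in\mathcal H$. Hence a cube of $\mathcal H'$ whose bottom set does not contain $C$ lies in $\mathcal H$. All other cubes lie in $\mathcal D$. The upper links of $\mathcal H'$ are therefore simplices at the members of $\mathcal D$, and are unchanged elsewhere.

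*Extension of $f$.* We use the partition formula for intersecting families [6, 9]. Put $g(G)=f(G)-f(C)$. For $X\in\mathcal D$, define

$$f'(X)=f(C)+\min\sum_i g(G_i),$$

where the minimum is over families of high sets for which the sets $G_i\setminus C$ partition $X\setminus C$. The maximal high subsets of $X$ form one such family.

To see that $f'$ is submodular, combine optimal families for $X$ and $Y$. As long as two members are incomparable and have an intersection other than $C$, replace them by their union and intersection. This does not increase $\sum g(G_i)$, and it terminates because $\sum|G_i|^2$ increases. In the end, the sets $G_i\setminus C$ form a laminar family. One copy of each maximal set gives a partition of $(X\cup Y)\setminus C$. The remaining sets partition $(X\cap Y)\setminus C$. Hence

$$f'(X\cup Y)+f'(X\cap Y)\le f'(X)+f'(Y).$$

Finally, $f'(G)=f(G)$ for closed $G\supseteq C$. The inequality $f'(G)\le f(G)$ is clear. For the converse, take any admissible family $(G_i)$ for $G$ and an increasing path from $C$ to $G$ in $\mathcal H$. If a step adds $e\in G_i$ to $B$, then (2) bounds its increment by the increment of $e$ at $B\cap G_i$. Summing over the path gives $g(G)\le\sum_i g(G_i)$.

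Thus $f$ and $f'$ together define a function on $\mathcal H'$. It satisfies (R2), since every square lies in $\mathcal H$ or in $\mathcal D$. ⋄

### 6.2 The Embedding

**Theorem 6.1** *On a block geometry $\mathcal H$ of any dimension, the rank function $r$ of every $\mathcal H$-matroid extends to the rank function of a classical matroid on $E$.*

*Proof.* By Lemma 6.2, extend $r$ to an integral submodular function $f$ on a union- and intersection-closed family $\mathcal D$. As in [8, Section 6.2], put

$$\rho(X)=\min_{Y\in\mathcal D}\{f(Y)+|X\setminus Y|\}\qquad(X\subseteq E).$$

The expression being minimized is jointly submodular in $X$ and $Y$, so $\rho$ is submodular. Its increments are $0$ or $1$.

Let $H\in\mathcal H$. Choose an increasing path in $\mathcal H$ from $\emptyset$ through $H$ to $E$, and let $b\in\{0,1\}^E$ be the vector of increments of $r$. By (3), every $Y\in\mathcal D$ satisfies

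$$f(Y)+|H\setminus Y|\ \ge\ b(Y)+b(H\setminus Y)\ \ge\ b(H)=r(H),$$

with equality for $Y=H$. So $\rho(H)=r(H)$, and in particular $\rho(\emptyset)=0$. Hence $\rho$ is a matroid rank function extending $r$. ⋄
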